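\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{expl}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\NN{\mathcal{N}}
\newcommand\dd{\mathbf{d}}
\newcommand\muu{\bar\mu}

\title{Central Limit Theorems for Fr\'echet means on spheres via the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Tran's classical and smeary Central Limit Theorems for the Fr\'echet mean of a rotationally symmetric density on a sphere. Its ingredients are (i)~a Taylor estimate for the gradient of the squared distance that remains valid across the cut locus; (ii)~two applications of the radial Laplacian, which identify the constants; and (iii)~laws of large numbers and the Euclidean Central Limit Theorem. Neither empirical process theory nor a formula for the derivative tensors of the squared distance is needed.
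\end{abstract}

\noindent AMS Subject Classification: \emph{60F05, 62H11}

\section{Introduction}

The classical way to prove a Central Limit Theorem (CLT) for Fr\'echet means is to expand the gradient of the sample Fr\'echet function and apply the law of large numbers to the coefficients \cite{BP05,BL17}. On spheres this meets two obstacles. Sample points can come arbitrarily close to the antipode of the mean, so the sample Fr\'echet functions are not smooth on any fixed neighborhood of the mean. In addition, the Hessian can vanish, which leads to the slow, or \emph{smeary}, rates found in \cite{HH15,EH19,Elt22}.

Tran \cite{Tra21} obtained explicit CLTs for rotationally symmetric densities on $S^d$ that are bounded near the antipode, including a smeary CLT with rate $n^{-1/6}$ for $d\ge4$. That proof has a geometric part and a probabilistic part. The geometric part computes the covariant derivatives of the squared distance up to order $4$ and integrates them in polar coordinates. Pal \cite{Pal26} rederives the resulting formulas by symbolic computation, for densities that vanish near the antipode. The probabilistic part is taken from Eltzner and Huckemann \cite{EH19} and rests on empirical process theory. Their theorem is stated for leading terms that are sums of powers of coordinates, which $\norm Z^4$ is not. Nakabayashi \cite{Nak26} removes this restriction by means of bracketing entropy.

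Here we prove both of Tran's CLTs by the classical method (Theorems~\ref{t:classic} and~\ref{t:smeary}). The key observation is that, for a sample point at distance $r$ from the antipode, the cubic Taylor remainder of the gradient is at most $C\norm Z^3r^{-3}$, \emph{even when the displacement $Z$ is larger than $r$} (Proposition~\ref{p:taylor}). For $d\ge4$ the function $r^{-3}$ is integrable, so the law of large numbers disposes of the remainder. No preliminary rate of convergence or stochastic equicontinuity is required, and the population Fr\'echet function is never differentiated.

The tensor computation can be dropped as well. By symmetry the averaged Taylor polynomial has just two unknown coefficients, and applying the Laplacian once and twice determines them (Proposition~\ref{p:mean}).

The whole proof of the CLTs is contained in Sections~\ref{s:clt}, \ref{s:distance} and~\ref{s:mean}. The remaining sections recover Tran's results on differentiability, on local means and on dimensions $2$ and $3$, and give a smooth density that satisfies every hypothesis of the smeary CLT.

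Several of the ideas are borrowed. Higher order expansion of an estimating equation is used for singular information matrices in \cite{RCBR00}. Taylor remainders of the Euclidean norm are bounded by inverse powers of the distance in the theory of the spatial median; see \cite{MNO10}. Computing spherical averages from iterated Laplacians is the principle of Pizzetti's formula; see \cite{GW82} for manifolds. Our last step, which inverts an asymptotically normal function of the sample mean, is as in \cite{EH19,Nak26}. The contribution of this paper is to show that these elementary tools suffice for Tran's theorems. They do not replace \cite{EH19,Nak26} in general. For instance, they do not reach smeary means on $S^2$ and $S^3$ with positive density at the antipode, a case that is also outside the theorems of \cite{Tra21}.

\section{Notation and principal results}

\subsection{Notation}

Let $S^d\subset\RR^{d+1}$, $d\ge2$, be the unit sphere with geodesic distance $\dd$ and volume measure $V$. Let $X_1,X_2,\ldots$ be i.i.d.\ with an absolutely continuous law $\mu$. Set
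\[
\rho_y(x)=\tfrac12\dd^2(x,y),\qquad F(x)=\int\rho_y(x)\,d\mu(y),\qquad F_n(x)=\frac1n\sum_{i=1}^n\rho_{X_i}(x).
\]
A \emph{Fr\'echet mean} is a minimizer of $F$, and $\muu_n$ denotes any measurable choice of a minimizer of $F_n$.

Fix $p\in S^d$ and identify $T_pS^d$ with $\RR^d$. The value of $\log_p$ at $-p$ may be chosen arbitrarily. For $y\in S^d$ write
\[
\varphi=\dd(p,y),\qquad r=\norm{p+y}=2\cos(\varphi/2),
\]
so $r$ is the chordal distance from $y$ to the antipode $-p$. The symbol $\EE$ stands for integration in $y$ against $\mu$. For $m\in\{1,3\}$ consider the condition
\[
\EE\, r^{-m}<\infty. \tag{$M_m$}
\]
If the density is bounded near $-p$, then $(M_m)$ holds for $d>m$, because $\int_0^1s^{d-1-m}\,ds<\infty$. If the density vanishes near $-p$, it holds for every $d$.

For $\norm Z\le1$, let $\psi_y(Z)$ be the Euclidean gradient of $Z\mapsto\rho_y(\exp_pZ)$, with $\psi_y(Z)=0$ when $\exp_pZ=-y$. For $y\neq-p$, let
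\[
A_j^y(Z)=\frac1{j!}D^j\psi_y(0)(Z,\ldots,Z)
\]
be its Taylor term of degree $j$. We regard $A_j^y$ as a vector in the finite dimensional space of homogeneous polynomial maps of degree $j$, with the supremum norm over the unit ball. Note that $A_0^y=-\log_py$.

Besides the usual strong law and CLT, we use the Marcinkiewicz--Zygmund strong law with exponent $3/2$ \cite[Section~2.5]{Dur19}: if $\xi_i$ are i.i.d.\ finite dimensional random vectors with mean zero and $\norm{\xi_1}^{3/2}$ is integrable, then
\begin{equation}\label{e:MZ}
\frac1n\sum_{i=1}^n\xi_i=o(n^{-1/3})\quad\text{almost surely.}
\end{equation}

\subsection{Main results}

\subsubsection{Expansion of the gradient}

The CLTs rest on two propositions, proved in Sections~\ref{s:remainder} and~\ref{s:mean}. The first does not involve $\mu$.

\begin{proposition}\label{p:taylor}
There is a constant $C=C(d)$ such that, for $m\in\{1,3\}$, $y\ne-p$ and $\norm Z\le1$, we have $\norm{A_j^y}\le Cr^{-j}$ for $0\le j\le m$, and
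\begin{equation}\label{e:taylor}
\Big\|\psi_y(Z)-\sum_{j=0}^mA_j^y(Z)\Big\|\le C\norm Z^m\,r^{-m}\min\{1,\norm Z/r\}.
\end{equation}
\end{proposition}

The second computes the expected Taylor terms under symmetry.

\begin{assumption}\label{a:sym}
The density of $\mu$ is a function of the distance to $p$, that is, $d\mu=f(\varphi)\,dV$.
\end{assumption}

\noindent Under this assumption, define
\begin{equation}\label{e:constants}
\begin{split}
\alpha_d&=\frac{V(S^{d-1})}{d}\int_0^\pi f(\varphi)\,d\big(\varphi\sin^{d-1}\varphi\big),\\
\beta_d&=\frac{(d-1)V(S^{d-1})}{d(d+2)}\int_0^\pi f(\varphi)\,
d\Big(\sin^{d-3}\varphi\,\big(2\varphi\sin^2\varphi+3\sin\varphi\cos\varphi-3\varphi\big)\Big).
\end{split}
\end{equation}
These are the constants of \cite{Tra21}, where $\frac{d-1}{d}V(S^{d-1})$ appears in the equivalent form $V(S^{d-2})\int_0^\pi\sin^d\theta\,d\theta$.

\begin{proposition}\label{p:mean}
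Let Assumption~\ref{a:sym} hold. Under $(M_1)$, the constant $\alpha_d$ is finite and
\[
\EE A_0^y=0,\qquad \EE A_1^y(Z)=\alpha_dZ.
\]
Under $(M_3)$, the constant $\beta_d$ is finite too, and
\[
\EE A_2^y=0,\qquad \EE A_3^y(Z)=\frac{\beta_d}6\norm Z^2Z.
\]
\end{proposition}

\subsubsection{The Central Limit Theorems}\label{s:clt}

Under Assumption~\ref{a:sym}, the bounded vector $\log_pX_1$ has a rotation invariant law. The Euclidean CLT therefore gives
\begin{equation}\label{e:tangent}
G_n:=\frac1{\sqrt n}\sum_{i=1}^n\log_pX_i\xrightarrow{\mathcal D}\NN:=N\Big(0,\frac{\EE\varphi^2}{d}I\Big).
\end{equation}
Write $H_\sharp\NN$ for the pushforward of $\NN$ by a map $H$. The next two statements are Theorems~2.9 and~2.12 of \cite{Tra21}, in the numbering of the arXiv version.

\begin{theorem}\label{t:classic}
Let $d\ge2$, let Assumption~\ref{a:sym} hold, and let $p$ be the unique Fr\'echet mean. Suppose that
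\begin{itemize}
\item[i.] the density is bounded near $-p$, or more generally $(M_1)$ holds; and
\item[ii.] $\alpha_d>0$.
\end{itemize}
Then $n^{1/2}\log_p\muu_n\xrightarrow{\mathcal D}H_\sharp\NN$, where $H(Z)=Z/\alpha_d$.
\end{theorem}

\begin{theorem}\label{t:smeary}
Let $d\ge4$, let Assumption~\ref{a:sym} hold, and let $p$ be the unique Fr\'echet mean. Suppose that
\begin{itemize}
\item[i.] the density is bounded near $-p$, or more generally $(M_3)$ holds;
\item[ii.] $\alpha_d=0$; and
\item[iii.] $\beta_d>0$.
\end{itemize}
Then
\[
n^{1/6}\log_p\muu_n\xrightarrow{\mathcal D}H_\sharp\NN,
\]
where $H(Z)=(6/\beta_d)^{1/3}\norm Z^{-2/3}Z$ and $H(0)=0$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:classic} and~\ref{t:smeary}]
Take $m=1$ and $\tau(Z)=\alpha_dZ$ for the first theorem. Take $m=3$ and $\tau(Z)=\frac{\beta_d}6\norm Z^2Z$ for the second. In both cases $H$ is the continuous inverse of $\tau$, and $\norm{\tau(Z)}$ is a positive multiple of $\norm Z^m$. Put
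\[
Z_n=\log_p\muu_n,\qquad r_i=\norm{p+X_i},\qquad \bar A_j=\frac1n\sum_{i=1}^nA_j^{X_i}.
\]
All $o(\cdot)$ statements in this proof hold almost surely.

\emph{Step 1: the estimating equation.} We recall the proofs of two known facts \cite{BP03,LB14}. The functions $F_n$ are $\pi$-Lipschitz. Almost surely they converge to $F$ on a countable dense set, and hence uniformly. Since $p$ is the only minimizer of $F$, it follows that $\muu_n\to p$ and $Z_n\to0$.

Suppose that exactly $N$ sample points equal $-\muu_n$. Each contributes $\frac12(\pi-\norm v)^2$ to $nF_n(\exp_{\muu_n}v)$. Near $v=0$ this sum is therefore a smooth function minus $N\pi\norm v$, and it can have a minimum at $0$ only if $N=0$. So $F_n$ is smooth at $\muu_n$, and for large $n$
\begin{equation}\label{e:score}
\sum_{i=1}^n\psi_{X_i}(Z_n)=0.
\end{equation}

\emph{Step 2: the remainder.} Averaging \eqref{e:taylor} over the sample and using \eqref{e:score} gives
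\[
\Big\|\sum_{j=0}^m\bar A_j(Z_n)\Big\|\le C\norm{Z_n}^m\cdot\frac1n\sum_{i=1}^nr_i^{-m}\min\{1,\norm{Z_n}/r_i\}.
\]
For each rational $\delta>0$ we eventually have $\norm{Z_n}\le\delta$. By the strong law, the upper limit of the last average is then at most $\EE[r^{-m}\min\{1,\delta/r\}]$. This tends to $0$ with $\delta$, by $(M_m)$ and dominated convergence. Hence
\begin{equation}\label{e:poly}
\sum_{j=0}^m\bar A_j(Z_n)=o(\norm{Z_n}^m).
\end{equation}

\emph{Step 3: the coefficients.} The constant term is $\bar A_0=-n^{-1/2}G_n$. By the strong law and Proposition~\ref{p:mean}, the top term is $\bar A_m(Z_n)=\tau(Z_n)+o(\norm{Z_n}^m)$.

When $m=3$ there are two more terms. For $j=1,2$ we have $\EE A_j^y=0$, by Proposition~\ref{p:mean} and $\alpha_d=0$. Also $\norm{A_j^y}^{3/2}$ is bounded by a multiple of $r^{-3}$. Thus \eqref{e:MZ} gives $\bar A_j(Z_n)=o(n^{-1/3}\norm{Z_n})$. Comparing $\norm{Z_n}$ with $n^{-1/6}$ shows that
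\[
n^{-1/3}\norm{Z_n}\le n^{-1/2}+\norm{Z_n}^3.
\]
For both values of $m$, Eq.~\eqref{e:poly} therefore becomes
\[
\tau(Z_n)-n^{-1/2}G_n=o\big(n^{-1/2}+\norm{\tau(Z_n)}\big).
\]

Set $W_n=\sqrt n\,\tau(Z_n)$. We have shown that $\norm{W_n-G_n}=\epsilon_n(1+\norm{W_n})$ with $\epsilon_n\to0$. Once $\epsilon_n\le\frac12$, this implies $\norm{W_n-G_n}\le2\epsilon_n(1+\norm{G_n})$. By \eqref{e:tangent} we get $W_n-G_n\to0$ in probability, so $W_n\xrightarrow{\mathcal D}\NN$. Finally, $n^{1/(2m)}Z_n=H(W_n)$, and $H$ is continuous.
\end{proof}

\subsubsection{Local behavior of the Fr\'echet function}

The following statements recover the other results of \cite{Tra21}. They are not used in the proof of the CLTs. The two propositions are proved in Sections~\ref{s:local} and~\ref{s:diff}.

\begin{proposition}\label{p:local}
Let Assumption~\ref{a:sym} hold. As $Z\to0$,
\[
F(\exp_pZ)-F(p)=
\begin{cases}
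\frac{\alpha_d}2\norm Z^2+o(\norm Z^2)&\text{under }(M_1),\\[2pt]
\frac{\alpha_d}2\norm Z^2+\frac{\beta_d}{24}\norm Z^4+o(\norm Z^4)&\text{under }(M_3).
\end{cases}
\]
In particular, $p$ is a strict local minimum if $(M_1)$ holds and $\alpha_d>0$. If $d\in\{2,3\}$ and $(M_3)$ holds, then $\beta_d<0$, so $p$ is a strict local maximum whenever $\alpha_d\le0$.
\end{proposition}

\begin{corollary}
Let $d\in\{2,3\}$, let Assumption~\ref{a:sym} hold, and let $p$ be the unique Fr\'echet mean. If the density vanishes near $-p$, then the mean is not smeary.
\end{corollary}

\begin{proof}
Proposition~\ref{p:local} forces $\alpha_d>0$, so Theorem~\ref{t:classic} applies.
\end{proof}

\begin{proposition}\label{p:diff}\leavevmode
\begin{enumerate}
\item If the density of $\mu$, symmetric or not, is bounded near $-p$, then $F$ is of class $C^d$ near $p$. If it vanishes near $-p$, then $F$ is smooth near $p$.
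\item Let Assumption~\ref{a:sym} hold and let $F$ be four times differentiable near $p$. Then its covariant derivatives at $p$, viewed as vector valued forms, satisfy
\[
\nabla F=0,\qquad\nabla^2F(Z)=\alpha_dZ,\qquad\nabla^3F(Z,Z)=0.
\]
If $d\ge4$, or if $(M_3)$ holds, then also $\nabla^4F(Z,Z,Z)=\beta_d\norm Z^2Z$.
\end{enumerate}
\end{proposition}

\begin{remark}
For $d\in\{2,3\}$, the negativity of the fourth derivative stated in \cite[Proposition~2.7]{Tra21} needs a condition such as $(M_3)$, since the uniform distribution has a constant Fr\'echet function. The condition holds wherever that negativity is applied in \cite{Tra21}.
\end{remark}

The smeary example in \cite{Tra21} takes uniqueness of the mean as an assumption. In the next example it can be read off from $F$.

\begin{expl}
Let $d\ge4$. By the Funk--Hecke formula \cite[Section~1.2]{DX13}, there are constants $\lambda_j$ such that $\int\rho_y(x)h(y)\,dV(y)=\lambda_jh(x)$ for every spherical harmonic $h$ of degree $j$. The harmonics $h_1=\cos\varphi$ and $h_2=(d+1)\cos^2\varphi-1$ satisfy
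\[
h_1\sin^{d-1}\varphi=\tfrac1d(\sin^d\varphi)',\qquad h_2\sin^{d-1}\varphi=(\sin^d\varphi\cos\varphi)'.
\]
Taking $x=p$ and integrating by parts gives
\[
\lambda_1=-\frac{V(S^{d-1})}d\int_0^\pi\varphi\sin^d\varphi\,d\varphi<0,\qquad
\lambda_2=\frac{V(S^{d-1})}{d(d+1)}\int_0^\pi\sin^{d+1}\varphi\,d\varphi>0.
\]
For small $\epsilon>0$, the function
\[
f=\frac1{V(S^d)}+\epsilon\Big(\frac{h_2}{(d+1)\lambda_2}-\frac{2h_1}{\lambda_1}\Big)
\]
is a smooth positive probability density, and $F(\exp_pZ)=F(p)+\epsilon(1-\cos\norm Z)^2$ for all $Z$. Hence $p$ is the unique Fr\'echet mean. Proposition~\ref{p:local} gives $\alpha_d=0$ and $\beta_d=6\epsilon$, so Theorem~\ref{t:smeary} applies.
\end{expl}

\section{Derivatives of the squared distance function}\label{s:distance}

\subsection{The Taylor remainder}\label{s:remainder}

\begin{proof}[Proof of Proposition~\ref{p:taylor}]
Write $x=\exp_pZ$. We first show that for each $j\ge0$,
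\begin{equation}\label{e:bound}
\norm{D^j\psi_y(Z)}\le C_j\norm{x+y}^{-j}\qquad(\norm Z\le1,\ x\ne-y).
\end{equation}
Where $\norm{x+y}\ge1$ this follows from compactness, because $\rho_y(x)$ is jointly smooth away from $x=-y$. Elsewhere use
\[
\rho_y(x)=g(\norm{x+y}),\qquad g(s)=2\arccos^2(s/2).
\]
The function $g$ is smooth on $[0,1]$, and the $i$th derivative of the Euclidean norm is homogeneous of degree $1-i$. By the chain rule, a derivative of order $j+1$ in $Z$ is a sum of terms, each a bounded factor times a product of derivatives of the norm of positive orders $i_1,\ldots,i_l$, with $l\ge1$ and $i_1+\dots+i_l\le j+1$. Such a product is homogeneous in $x+y$ of degree at least $-j$. This proves \eqref{e:bound}, and taking $Z=0$ gives the bound on $A_j^y$.

If $\norm Z\le r/2$, then $\norm{\exp_p(sZ)+y}\ge r/2$ for $0\le s\le1$. Taylor's theorem and \eqref{e:bound} bound the left side of \eqref{e:taylor} by a multiple of $(\norm Z/r)^{m+1}$.

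If $\norm Z>r/2$, estimate the terms separately. We have $\norm{\psi_y(Z)}\le C_0$ and $\norm{A_j^y(Z)}\le C_j(\norm Z/r)^j$, and each of these is at most a multiple of $(\norm Z/r)^m$. The two cases together give \eqref{e:taylor}.
\end{proof}

\subsection{The first two Laplacians}

On functions of the distance $t$ from a fixed point, the Laplace--Beltrami operator $\Delta$ of $S^d$ acts as
\[
Lu=u''+(d-1)\cot t\;u'=\frac{(u'\sin^{d-1}t)'}{\sin^{d-1}t}.
\]
Thus $\Delta\rho_y=k(\dd(\cdot,y))$ and $\Delta^2\rho_y=\ell(\dd(\cdot,y))$ away from $-y$, where
\[
k(t)=L(t^2/2)=1+(d-1)\,t\cot t,\qquad \ell=Lk.
\]
Since $k'(t)=(d-1)(\sin t\cos t-t)/\sin^2t$, the second form of $L$ gives
\begin{equation}\label{e:div}
\begin{split}
k(t)\sin^{d-1}t&=\big(t\sin^{d-1}t\big)',\\
\ell(t)\sin^{d-1}t&=(d-1)\big(\sin^{d-3}t\,(\sin t\cos t-t)\big)'.
\end{split}
\end{equation}

\section{Behavior of the Fr\'echet function on spheres}

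\subsection{The averaged Taylor polynomial}\label{s:mean}

\begin{proof}[Proof of Proposition~\ref{p:mean}]
Assume $(M_m)$. Let $P_y$ be the Taylor polynomial of degree $m+1$ of $\rho_y\circ\exp_p$ at $0$. Its gradient is $\sum_{j\le m}A_j^y$, so its coefficients are integrable by Proposition~\ref{p:taylor}. The polynomial $P=\EE P_y$ is invariant under the orthogonal group of $T_pS^d$, because $\mu$ is. Hence, with $t=\norm Z$,
\[
P(Z)=F(p)+\frac a2t^2+\frac b{24}t^4,
\]
where the last term is absent if $m=1$. It suffices to show that $a=\alpha_d$ and, if $m=3$, that $b=\beta_d$.

Regard $P$ as a smooth function on $S^d$ near $p$. From $t\cot t=1-t^2/3+O(t^4)$ we get
\[
\Delta P=LP=a\,d+\Big(\frac{d+2}6\,b-\frac{d-1}3\,a\Big)t^2+O(t^4).
\]
Since $\Delta t^2=2d$ at $p$, it follows that
\[
\Delta P(p)=a\,d,\qquad 3\Delta^2P(p)+2(d-1)\Delta P(p)=d(d+2)\,b.
\]
For any smooth $u$, the number $\Delta^iu(p)$ is a linear function of the Taylor coefficients of $u$ at $p$ of order at most $2i$. Therefore $\Delta^iP(p)=\EE\,\Delta^i\rho_y(p)$ for $2i\le m+1$, with absolutely convergent expectation. That is,
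\begin{equation}\label{e:ab}
a=\frac{\EE\,k(\varphi)}d,\qquad\text{and for $m=3$,}\qquad
b=\frac{\EE\big[3\ell(\varphi)+2(d-1)k(\varphi)\big]}{d(d+2)}.
\end{equation}
The law of $\varphi$ is $V(S^{d-1})f(\varphi)\sin^{d-1}\varphi\,d\varphi$, so substituting \eqref{e:div} in \eqref{e:ab} gives exactly \eqref{e:constants}.
\end{proof}

This completes the proof of Theorems~\ref{t:classic} and~\ref{t:smeary}.

\subsection{Local Fr\'echet means}\label{s:local}

\begin{proof}[Proof of Proposition~\ref{p:local}]
By \eqref{e:taylor} and dominated convergence, $\EE\psi_y(Z)=\nabla P(Z)+o(\norm Z^m)$. The function $s\mapsto\rho_y(\exp_psZ)$ is Lipschitz and is smooth except at one point of $[0,1]$ at most. Fubini's theorem thus gives
\[
F(\exp_pZ)=F(p)+\int_0^1\langle\EE\psi_y(sZ),Z\rangle\,ds=P(Z)+o(\norm Z^{m+1}),
\]
which is the stated expansion.

For the sign of $\beta_d$, carry out the differentiation in \eqref{e:div}:
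\begin{equation}\label{e:ell}
\ell=(d-1)\big((3-d)q-2\big),\qquad q(t)=\frac{\cos t\,(t-\sin t\cos t)}{\sin^3t}.
\end{equation}
As the cosine decreases on $(0,\pi)$,
\[
q(t)\sin^3t=2\int_0^t\cos t\,\sin^2s\,ds\le2\int_0^t\cos s\,\sin^2s\,ds=\tfrac23\sin^3t.
\]
So $q\le\frac23$. Also $t\cot t<1$ on $(0,\pi)$, so $k<d$ there. For $d\in\{2,3\}$ these bounds yield
\[
3\ell+2(d-1)k<(d-1)\big(2(3-d)-6+2d\big)=0,
\]
and $\beta_d<0$ by \eqref{e:ab}.
\end{proof}

\subsection{Differentiability of the Fr\'echet function}\label{s:diff}

\begin{proof}[Proof of Proposition~\ref{p:diff}]
By \eqref{e:bound}, the derivatives of $\rho_y\circ\exp_p$ of order $j\le d$ are integrable on the unit ball, with integrals bounded uniformly in $y$. They are also its weak derivatives, because almost every line parallel to a coordinate axis misses the one singular point. By Fubini's theorem, the weak derivatives of $F\circ\exp_p$ of order $j\le d$ are $\EE D^j(\rho_y\circ\exp_p)$.

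Suppose that the density is bounded near $-p$, and let $1\le j\le d$. For small $Z$ and $\eta$, the points $y$ with $\norm{\exp_pZ+y}<\eta$ contribute $O(\int_0^\eta s^{1-j}s^{d-1}ds)=O(\eta)$ to this expectation, uniformly in $Z$. Removing them with a continuous cutoff exhibits the expectation as a uniform limit of continuous functions. Hence $F$ is $C^d$ near $p$. If the density vanishes near $-p$, then for small $Z$ the integrand is smooth on the support of $\mu$, and so $F$ is smooth near $p$. This proves the first claim.

For the second claim, we show that differentiability implies $(M_{2i-1})$ whenever $i\in\{1,2\}$ and $2i\le d$. The formula for $k$ and Eq.~\eqref{e:ell} give constants $c,C>0$ with
\[
(-\Delta)^i\rho_y(x)\ge c\norm{x+y}^{1-2i}-C\qquad(x\ne-y).
\]
Let $\chi_\eta$ be the probability density on $S^d$ obtained by shrinking a fixed smooth bump at $p$ by the factor $\eta$ in normal coordinates. Integration by parts, justified by the first paragraph, gives
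\[
c\,\EE\int\chi_\eta(x)\norm{x+y}^{1-2i}\,dV(x)\le C+\int F\,(-\Delta)^i\chi_\eta\,dV.
\]
The right side stays bounded as $\eta\to0$. Indeed, on the support of $\chi_\eta$ the function $F$ differs from a fixed smooth function by $O(\eta^{2i})$, while $\int|\Delta^i\chi_\eta|\,dV=O(\eta^{-2i})$. Fatou's lemma now yields $(M_{2i-1})$.

Thus $(M_1)$ holds, and so does $(M_3)$ when $d\ge4$. The number $\nabla^jF(Z^{\otimes j})$ is the $j$th derivative at $0$ of the even function $s\mapsto F(\exp_psZ)$. It vanishes for odd $j$, and Proposition~\ref{p:local} gives its value for $j=2$ and, under $(M_3)$, for $j=4$. Finally, the vector $\nabla^jF(Z^{\otimes(j-1)})$ is fixed by every orthogonal map that fixes $Z$. It is therefore a multiple of $Z$, and the stated formulas follow.
\end{proof}

\begin{remark}
The proof of the CLTs uses the density only to pass from \eqref{e:ab} to \eqref{e:constants}. If \eqref{e:ab} is taken as the definition of $\alpha_d$ and $\beta_d$, the same proof applies under $(M_1)$, respectively $(M_3)$, to any probability measure invariant under the isometries fixing $p$. In particular, an atom at $p$ is allowed, as in the examples of \cite{Elt22}.
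\end{remark}

\end{document}
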